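# Utility-Optimal Random Access Without Messages in Networks With Hidden Terminals

Claude

*Autonomous unpublished manuscript*

*Abstract*—Known protocols that maximize network utility over the persistence probabilities of a multi-hop slotted Aloha network exchange contention prices between nodes. This paper shows that the exchange is unnecessary when interference between nodes is symmetric and the utilities are concave in the logarithm of the rate, as α-fair utilities with α ≥ 1 are. A node writes its price into the correlation between its consecutive actions, and the collision channel adds up the prices of a neighborhood. We develop two protocols that converge almost surely to the exact random-access optimum, with hidden terminals, without a common slot count, and without knowledge of the topology. The first uses idle/busy sensing and works on every finite network. The second uses no sensing and works whenever every transmitter is also the receiver of some link. Suppose the nodes share a bound B on the degrees, the scale of the utilities, and the reciprocals of the optimal rates and idle probabilities. Then the first protocol reaches mean relative rate error 1/B in a number of slots that is polynomial in B and independent of the network size. The second does so for bounded degree. We also show that idle and success frequencies alone cannot identify the optimum, and that sensing cannot be dropped on all networks.

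*Index Terms*—Wireless network, medium access control (MAC), random access, network utility maximization, hidden terminals, message passing.

## I. INTRODUCTION

### A. Motivation

Random access is attractive because it needs no coordination. Backoff protocols react only to their own successes and failures, but they do not in general maximize network utility [2]. Lee, Chiang, and Calderbank [1] showed how to reach the optimum: every link computes a contention price and reports it to the nodes that interfere with it.

These reports are the costly part of the design. They must cross the channel that they regulate, and they must reach interferers that may be too far away to decode a packet. The heuristics in [1] reduce their number but do not remove them.

The question left open is whether the messages are needed at all. The difficulty is greatest with hidden terminals. A node can destroy the packets of a transmitter that it never hears, and it is supposed to back off according to a price that it is never told. This paper shows that the same optimum can nevertheless be reached.

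### B. Review: Contention Prices and Message-Free Access

In [1], a link $l$ leaving node $n$ uses the persistence probability

$$p_l=\lambda_l/k_n, \tag{1}$$

where $\lambda_l$ is its price and $k_n$ is the total price of the links that $n$ serves or disturbs. The logarithmic case appears in [3]. Later algorithms need less signaling and tolerate delayed or lost messages [4].

Mohsenian-Rad, Huang, Chiang, and Wong [5] removed the messages in a single cell, where all users interfere with one another and each can estimate the others' behavior from the channel history. Adaptive carrier sense multiple access (CSMA) [6], [7] needs no messages on a general conflict graph, and it approaches the larger optimum of collision-free scheduling. However, it assumes that conflicting transmitters hear each other, which hidden terminals violate [8], and its Markov chain can take exponential time to mix. Chaporkar and Proutiere [9] treat hidden terminals in a physical interference model, using power control and measured interference levels. Payoff-based learning [10] applies to general finite games under an interdependence condition, with guarantees on stochastically stable states.

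Any protocol that adapts to other nodes obtains information from them in some way, and several ways of doing so are known. Timing can carry information [11], a multiple-access channel can compute sums [12], and symbols can be sent by beeps or forced collisions [13], [14]. MAC protocols with memory are studied in [15]. Closest in spirit is the algorithm of Shah, Shin, and Tetali [16], in which nodes without hidden terminals learn their neighbors' weights from their transmission attempts. Our protocols build on these ideas, but they use no symbols and no reserved slots, and they never separate the contributions of different interferers.

### C. Summary of Results

The throughputs of a random-access network depend only on the action probabilities of the nodes in a single slot, provided that the nodes act independently. The correlation between consecutive slots is therefore free to carry prices. We choose it so that

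$$\frac{\Pr(\text{two consecutive idle slots at }n)}{\Pr(\text{an idle slot at }n)^2}=e^{\kappa k_n}$$

for a known constant $\kappa$. The one unknown in (1) can then be read from the channel. The receiver of a link advertises its price, so the price reaches hidden terminals as well.

For symmetric interference and utilities concave in the log-rate, we prove the following.

- **Exact optimality (Theorem 1).** With idle/busy sensing, the persistence probabilities and the throughputs converge almost surely to the optimum on every finite network. The same holds without sensing if every transmitter is also a receiver, as with two-way traffic.
- **Convergence time (Theorem 2).** Given a common bound $B$ on local parameters of the network and its optimum, the sensing protocol reaches mean relative error $1/B$ from any state in polynomially many slots in $B$. The network size does not enter. Without sensing, the exponent is proportional to the degree.
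- **Acknowledgments suffice on conflict graphs (Corollary 1).** There the guarantees of the sensing protocol hold with the feedback of an ordinary backoff protocol.
- **Limits (Propositions 1 and 2).** No rule driven only by idle and success frequencies can single out the optimum, and some networks require sensing.

We know of no earlier message-free protocol that provably attains the optimum of [1] on arbitrary topologies. Our benchmark is that optimum, not the optimum of centralized scheduling. The exponents in our time bounds are large, and we make no claim about practical speed.

## II. SYSTEM MODEL AND NOTATION

The nodes form a finite undirected graph, in which adjacent nodes are within interference range. Let $N[n]$ consist of $n$ and its neighbors, and let $\Delta=\max_n|N[n]|$. Each link $l\in L$ has a transmitter $Tx_l$ and a receiver $Rx_l$, with $Tx_l\in N[Rx_l]$. The outgoing and incoming links of $n$ are $L_{out}(n)$ and $L_{in}(n)$. Every node is an endpoint of some link, and all links are backlogged.

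In each slot a node takes one action. It stays silent (action $0$), sends a packet on an outgoing link, or emits a *filler* (action $f$), which interferes but carries nothing. A packet on $l$ succeeds if and only if every node of $N[Rx_l]\setminus\{Tx_l\}$ is silent. This is the model of [1], with the distance threshold replaced by an arbitrary symmetric relation.

We also allow loops, $Tx_l=Rx_l$. If every node has exactly one link and it is a loop, we obtain the usual *conflict graph* model, in which a user succeeds when it transmits and its neighbors do not.

Let $p_n(\cdot)$ be the action distribution of node $n$, and write $p_l=p_{Tx_l}(l)$. The rate of link $l$ and the idle probability at node $n$ are

$$x_l(\mathbf p)=p_l\prod_{m\in N[Rx_l]\setminus\{Tx_l\}}p_m(0),\qquad z_n(\mathbf p)=\prod_{m\in N[n]}p_m(0). \tag{2}$$

A node knows its own incoming and outgoing links and their utilities. It observes its own actions, reliable acknowledgments for its own packets, and the successful packets on its incoming links. With *sensing*, it also observes whether all of $N[n]$ was silent in a slot. It observes nothing else, and packets carry no control information. Slot boundaries are aligned, but the nodes do not number the slots alike.

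The problem, over action distributions without fillers, is

$$\text{maximize}\quad F(\mathbf p)=\sum_{l\in L}U_l(x_l(\mathbf p)). \tag{3}$$

Link capacities are absorbed into the utilities. We omit the minimum and maximum rate constraints of [1].

Throughout, each $U_l$ is twice continuously differentiable on $(0,1]$, and the price function

$$\psi_l(x)=xU_l'(x)$$

is positive and nonincreasing. Equivalently, $V_l(s)=U_l(e^s)$ is concave with positive derivative. This is the curvature condition of [1], with equality allowed. It covers weighted α-fair utilities [17] with $\alpha\ge1$, and different links may have different utilities.

The first part of the next lemma is formula (1). The proof is in the Appendix.

*Lemma 1:* Problem (3) has a unique solution $\mathbf p^*$, with value $F^*$ and rates $x_l^*>0$. It satisfies $p_l^*=\lambda_l^*/k^*_{Tx_l}$, where

$$\lambda_l^*=\psi_l(x_l^*),\qquad k_n^*=\sum_{l:\,Rx_l\in N[n]}\lambda_l^*>0.$$

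Suppose each $\tilde V_l$ is concave and agrees with $V_l$ in value and derivative at $\log x_l^*$. Then for all $\mathbf p$, fillers allowed,

$$\sum_l\tilde V_l(\log x_l(\mathbf p))\le F^*-\sum_n k_n^*\,D(p_n^*\,\|\,p_n), \tag{4}$$

where $D$ is relative entropy.

## III. DESIGN OF MESSAGE-FREE RANDOM-ACCESS PROTOCOLS

### A. The Objective and Its Gradient

The protocols have two parameters: an integer $B\ge4$, and a step size $\eta$ whose reciprocal is an integer. From these we set

$$Q=B^{12},\quad R=\log Q,\quad M=8B^3,\quad K=2MB,\quad \kappa=\frac1{16MBQ^2},\quad W=\eta^{-5}. \tag{5}$$

Let $\xi_l$ be the smallest number in $[1/B,1]$ such that $\psi_l\le B$ and $|\psi_l'|\le B$ on $[\xi_l,1]$. We say that $B$ is *feasible* if every $\xi_l$ exists and all the sets $N[n]$, $L_{in}(n)$, $L_{out}(n)$ have at most $B$ elements. Every large $B$ is feasible, and $\xi_l\to0$ as $B\to\infty$. We assume feasibility unless stated otherwise.

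Node $n$ holds a variable $\theta_l\in[-R,R]$ for each outgoing link. It gives weight $1$ to silence, weight $e^{\theta_l}$ to link $l$, and weight $1/Q$ to the filler if it uses one. The distribution $p_n$ is proportional to these weights. Let $A_n(\theta)$ be the logarithm of their sum, which is convex in $\theta$. Then

$$\log z_n=-\sum_{m\in N[n]}A_m,\qquad \log x_l=\theta_l+\log z_{Rx_l}. \tag{6}$$

Very small rates and idle probabilities cannot be measured quickly. We therefore clip the link prices and put a price on a shortage of idle slots:

$$\lambda_l(x)=\psi_l(\max\{x,\xi_l\}),\qquad \mu(z)=M\min\{1,(2-4Bz)^+\}.$$

Both functions are nonincreasing. The function $\lambda_l$ is $B$-Lipschitz with values in $(0,B]$. The function $\mu$ vanishes for $z\ge1/(2B)$ and equals $M$ for $z\le1/(4B)$. The protocol without sensing uses $\mu\equiv0$ instead.

Define $\tilde V_l(s)=V_l(0)-\int_s^0\lambda_l(e^r)\,dr$ and $\Phi(s)=-\int_s^0\mu(e^r)\,dr$. Then $\Phi\le0$ and $\tilde V_l\ge V_l$, with $\tilde V_l=V_l$ for $s\ge\log\xi_l$. Both protocols climb the function

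$$G(\theta)=\sum_l\tilde V_l(\log x_l)+\sum_n\Phi(\log z_n). \tag{7}$$

The outer functions are concave and nondecreasing, so $G$ is concave by (6). Since $\partial A_{Tx_l}/\partial\theta_l=p_l$, its partial derivatives are

$$g_l=\lambda_l(x_l)-p_l\,k_{Tx_l},\qquad k_n=\sum_{m\in N[n]}\Lambda_m,\qquad \Lambda_m=\sum_{j\in L_{in}(m)}\lambda_j(x_j)+\mu(z_m). \tag{8}$$

Here $0\le\Lambda_m\le2M$, $0\le k_n\le K$, and $|g_l|\le K$. Node $m$ can estimate $\Lambda_m$ from its own observations. It remains to deliver the sum $k_n$ to node $n$.

### B. Carrying Prices in the Correlation of Actions

Suppose a node has action distribution $p$ and wishes to advertise a price $\hat\Lambda\in[0,2M]$. Put $s=e^{\kappa\hat\Lambda}-1$, so that $0\le s\le1/(4BQ^2)$. The node draws its actions from a Markov chain, by one of two rules.

**Rule S** (for a node with an outgoing link or a filler). With probability $\rho=s\,p(0)/(1-p(0))$, repeat the previous action. Otherwise draw a fresh action from $p$.

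**Rule F** (for a node with a filler). After action $a$, take action $b$ with probability $J(a,b)/p(a)$. Here, with $e_c$ the unit vector of action $c$,

$$J=pp^T+s\sum_{c\ne f}p(c)^2(e_c-e_f)(e_c-e_f)^T. \tag{9}$$

*Lemma 2:* Both rules have stationary distribution $p$, and every transition probability into $b$ is at least $p(b)/2$. In stationarity, action $a$ occurs in two given consecutive slots with probability $p(a)^2e^{\kappa\hat\Lambda}$. This holds for $a=0$ under Rule S and for every $a\ne f$ under Rule F.

*Proof:* For Rule S, $(1-p(0))/p(0)\ge1/Q$ gives $\rho\le1/2$, and $p$ is clearly stationary. Two consecutive silences have probability

$$p(0)\big[p(0)+\rho(1-p(0))\big]=p(0)^2(1+s).$$

For Rule F, the matrix $J$ is symmetric with row sums $p$, and $J(a,a)=p(a)^2(1+s)$ for $a\ne f$. The only entries below those of $pp^T$ are $J(a,f)=J(f,a)=p(a)p(f)-sp(a)^2$. Since

$$p(f)\ge\frac1{Q(2+BQ)}\ge\frac1{2BQ^2}\ge2s,$$

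these entries are at least $p(a)p(f)/2$. ∎

Each node $n$ watches one *probe event*. With Rule S, the event is that $N[n]$ is silent. With Rule F, it is that a packet succeeds on one fixed incoming link of $n$. In both cases the event prescribes one action for each node of $N[n]$, and Lemma 2 applies to that action.

Let $q_n$ be the probability of the probe event, and $y_n$ the probability that it occurs in two consecutive slots. For independent stationary chains, multiplying over $N[n]$ gives

$$y_n=q_n^2\exp\Big(\kappa\sum_{m\in N[n]}\hat\Lambda_m\Big). \tag{10}$$

The stationary rates are still given by (2), whatever prices are advertised.

### C. The Algorithms

Each node divides time into frames of $W$ slots. The frames of different nodes need not be aligned. We write $[\cdot]_a^b$ for projection onto $[a,b]$.

---

**Distributed Algorithm 1 (with sensing)**

**1:** Node $n$ holds $\theta_l\in[-R,R]$ for $l\in L_{out}(n)$ and a price $\hat\Lambda_n\in[0,2M]$. It uses a filler only if it has no outgoing link.

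**2:** In every slot it chooses its action by Rule S.

**3:** At the end of each of its frames it does the following.

**3.1:** Count the successes on each of its incoming and outgoing links, the probe events, and the pairs of consecutive probe events in the frame. Divide by $W$ to obtain $\hat x_l$, $\hat q_n$, and $\hat y_n$.

**3.2:** Set $\hat\Lambda_n\leftarrow\sum_{l\in L_{in}(n)}\lambda_l(\hat x_l)+\mu(\hat q_n)$.

**3.3:** If $\hat q_n\ge1/(8B)$, set, for $l\in L_{out}(n)$,

$$\hat k_n=\big[\kappa^{-1}\log(\hat y_n/\hat q_n^2)\big]_0^K,\qquad \hat d_l=\lambda_l(\hat x_l)-p_l\hat k_n,$$

with $\hat k_n=0$ if $\hat y_n=0$. Otherwise declare itself *deaf* and set

$$\hat d_l=\min\{0,\ \lambda_l(\hat x_l)-p_lM\}.$$

**3.4:** Set $\theta_l\leftarrow[\theta_l+\eta\hat d_l]_{-R}^{R}$ for $l\in L_{out}(n)$.

---

**Distributed Algorithm 2 (without sensing)**

This algorithm requires that every node with an outgoing link have an incoming link. It is Algorithm 1 with three changes.

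**1:** Every node uses a filler and follows Rule F.

**2:** The probe event is a success on one fixed incoming link.

**3:** The function $\mu$ is zero, and no node declares itself deaf.

---

*Remark 1:* The deafness rule is what makes the convergence time of Algorithm 1 polynomial in the degree. In a congested neighborhood, idle slots can be exponentially rare, and (10) is then useless. A deaf node still knows that $k_n\ge M$, because its own price is part of the sum. It makes only those moves that this lower bound justifies.

To reach the exact optimum, the nodes use the following *staged schedule*. After switching on, a node goes through stages $j=2,3,\ldots$ on its own clock. Stage $j$ uses $B=2^j$ and $\eta=2^{-j^2}$, and it lasts $\eta^{-2}$ frames. The variables start at zero and are carried from each stage to the next. A node stays silent before it switches on, and during any stage in which it has more than $B$ incoming or outgoing links or one of its $\xi_l$ is undefined. No parameter of this schedule depends on the network.

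### D. Optimality and Convergence

Let $\mathbf p(t)$ denote the distributions $p_n$ in force in slot $t$.

*Theorem 1:* Consider any network and utilities as in Section II. Let the nodes switch on at arbitrary finite times and follow the staged schedule. Under Algorithm 1, almost surely $\mathbf p(t)\to\mathbf p^*$ and the long-run throughput of every link $l$ is $x_l^*$. The same holds under Algorithm 2 if every node with an outgoing link has an incoming link.

For the time bound, call a feasible $B$ *admissible* if, for all $l$ and $n$,

$$x_l^*\ge\frac1B,\qquad z_n(\mathbf p^*)\ge\frac1B,\qquad\text{and}\qquad \frac1B\le\psi_l\le B,\ \ |\psi_l'|\le B\ \text{ on }[x_l^*,1].$$

*Theorem 2:* There is an absolute integer constant $a$ with the following property. Let $B$ be admissible. Let all nodes run Algorithm 1 with $\eta=B^{-a}$, or Algorithm 2 with $\eta=B^{-a\Delta}$ on a network that meets its requirement. The states and frame offsets at time $0$ are arbitrary. Then, for every $t\ge\eta^{-7}$,

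$$\frac1{|L|}\sum_l\mathbb E\,\frac{|x_l(\mathbf p(t))-x_l^*|}{x_l^*}\le\frac1B. \tag{11}$$

The same bound holds, with $2/B$ on the right, for the throughputs measured over any $W$ consecutive slots after time $\eta^{-7}$.

*Remark 2:* Let $x_{\min}=\min_lx_l^*$. Suppose every node receives on a link from some other node. If $l$ goes from $m$ to $n$, then $z_n(\mathbf p^*)\ge x_l^*\,p_m^*(0)$. Also $p_m^*(0)\ge x_{\min}$, because $m$ must be silent to receive. Hence $z_n(\mathbf p^*)\ge x_{\min}^2$. For unweighted α-fair utilities, the conditions on $\psi_l$ hold once $B\ge\alpha x_{\min}^{-\alpha}$. So in such networks, for fixed $\alpha\ge1$, Algorithm 1 reaches error $\epsilon$ in time polynomial in the degrees, $1/x_{\min}$, and $1/\epsilon$.

The proofs use three more lemmas. In these, all nodes use the same feasible $B$ and the same $\eta$ from time $0$ on.

We write $O^*(v)$ for a quantity whose absolute value is at most $B^Cv$ under Algorithm 1, or at most $B^{C\Delta}v$ under Algorithm 2. Here $C$ is an absolute constant that does not depend on $a$. We assume $\eta\le B^{-a}$ or $\eta\le B^{-a\Delta}$, respectively, with $a$ large compared with the finitely many constants $C$ that occur.

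By (6) and (8), each of $p_l$, $x_l$, $z_n$, $\Lambda_n$, $k_n$, and $g_l$ is $O^*(1)$-Lipschitz in $\theta$ for the maximum norm. An update changes each coordinate of $\theta$ by at most $\eta K$.

The first lemma says that the counts track the stationary probabilities, although the nodes adapt and their frames are not aligned. Its proof is in the Appendix.

*Lemma 3:* Fix $W$ consecutive slots and an event determined by the actions of the nodes of some $N[m]$ in one slot or in two consecutive slots. Let $\hat\phi$ be the number of its occurrences in the window, divided by $W$. Let $\bar\phi$ be the average over the window of its stationary probability under the chains in force in each slot. Then

$$\Pr(|\hat\phi-\bar\phi|>\eta)\le14B^2\eta^3.$$

*Round $i$* consists of the times $iW,\ldots,(i+1)W-1$. Each node updates exactly once per round. Let $\theta^i$ be the state just before round $i$.

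The update of node $n$ in round $i\ge3$ uses its last frame. During that frame each $m\in N[n]$ advertised at most two prices, each computed from one frame of $m$. All these frames lie in rounds $i-3,\ldots,i$. Call the update *accurate* if every count in these frames satisfies $|\hat\phi-\bar\phi|\le\eta$. There are $O(B^2)$ such counts, so by Lemma 3 an update is inaccurate with probability $O^*(\eta^3)$.

*Lemma 4:* Suppose that node $n$ has an outgoing link and that its update in round $i\ge3$ is accurate. Evaluate the quantities below at $\theta^i$, and let $l\in L_{out}(n)$.

(a) If $n$ is not deaf, then $\hat d_l=g_l+O^*(\eta)$.

(b) If $n$ is deaf, then $z_n\le1/(4B)$ and $\hat d_l=\min\{0,\lambda_l(x_l)-p_lM\}+O^*(\eta)$.

*Proof:* During the frames involved, $\theta$ stays within $4\eta K$ of $\theta^i$. Hence all the estimates $\hat x_j$ and $\hat q_m$ involved are within $O^*(\eta)$ of $x_j$ and $q_m$. It follows that every price advertised by a node $m\in N[n]$ during the frame of $n$ equals $\Lambda_m+O^*(\eta)$. By (10),

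$$\hat y_n=q_n^2e^{\kappa k_n}+O^*(\eta).$$

If $n$ is deaf, then $z_n=q_n\le1/(8B)+O^*(\eta)\le1/(4B)$, and (b) follows.

Otherwise $q_n\ge1/(16B)$ under Algorithm 1. Under Algorithm 2, (6) gives $q_n\ge Q^{-1}(2+BQ)^{-\Delta}$. In both cases $1/q_n$ and $1/\kappa$ are $O^*(1)$. Since $k_n\in[0,K]$, we obtain $\hat k_n=k_n+O^*(\eta)$, which proves (a). ∎

Let $G^*$ be the maximum of $G$ on $[-R,R]^L$, and put

$$u_i=\frac{G^*-G(\theta^i)}{|L|}.$$

Let $b_i$ be the number of links whose transmitter makes an inaccurate update in round $i$.

*Lemma 5:* There is $H=O^*(1)$ such that $0\le u_i\le H$ and, for $i\ge3$,

$$u_{i+1}\le u_i-\frac{\eta}{H}u_i^2+H\Big(\eta^2+\eta\frac{b_i}{|L|}\Big). \tag{12}$$

*Proof:* The bound $u_i\le2RK$ follows from $|g_l|\le K$. Evaluate everything below at $\theta=\theta^i$. Let $\mathcal D$ be the set of transmitters whose update in round $i$ is accurate and which are deaf. Define

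$$d_l=\begin{cases}\min\{0,\lambda_l(x_l)-p_lM\},&Tx_l\in\mathcal D,\\ g_l,&Tx_l\notin\mathcal D,\end{cases}\qquad \pi_l=\frac{[\theta_l+\eta d_l]_{-R}^R-\theta_l}{\eta}.$$

The number $\pi_l$ lies between $0$ and $d_l$.

*Step 1: every ideal move raises $G$.* We claim that $g_l\pi_l\ge\pi_l^2$. This is clear if $d_l=g_l$ or $d_l=0$. In the remaining case, $n=Tx_l$ is in $\mathcal D$ and $d_l<0$. Lemma 4 gives $\mu(z_n)=M$, so $k_n\ge M$. Therefore $g_l\le d_l\le\pi_l\le0$, and the claim follows.

By Lemma 4, the actual change in $\theta_l$ is $\eta\pi_l+O^*(\eta^2)$ when the update is accurate. Otherwise it is within $2\eta K$ of $\eta\pi_l$. The Lipschitz property of $g$ now gives

$$G(\theta^{i+1})-G(\theta^i)\ge\eta\sum_l\pi_l^2-O^*(\eta^2|L|+\eta b_i). \tag{13}$$

*Step 2: every deaf node has a large move nearby.* Let $m\in\mathcal D$. Since $z_m\le1/2$, the transmission probabilities of the nodes in $N[m]$ add up to at least $1/2$. Fillers account for at most $B/Q\le1/4$ of this sum. At most $B^2$ links leave $N[m]$, so one of them, say $l$, has $p_l\ge1/(4B^2)$.

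Because $m\in N[Tx_l]$, we have $k_{Tx_l}\ge\Lambda_m\ge M$. Whether or not $Tx_l\in\mathcal D$, it follows that

$$d_l\le B-\frac{M}{4B^2}\le-1.$$

Moreover, $\theta_l\ge\log p_l\ge-R+1$ and $\eta K\le1$. The projection is therefore inactive, and $\pi_l=d_l\le-1$. A given link is obtained in this way from at most $B$ nodes $m$. Hence

$$|\mathcal D|\le B\sum_l|\pi_l|.$$

*Step 3: small moves imply a small gap.* Let $\theta^\circ$ maximize $G$ on the box. Projection onto an interval satisfies

$$(d_l-\pi_l)(\theta_l^\circ-\theta_l-\eta\pi_l)\le0,$$

and so $d_l(\theta_l^\circ-\theta_l)\le(2R+1)|\pi_l|$. We use this bound when $Tx_l\notin\mathcal D$. For the at most $B|\mathcal D|$ other links we use $g_l(\theta_l^\circ-\theta_l)\le2RK$. Concavity and Step 2 give

$$|L|\,u_i\le\sum_lg_l(\theta_l^\circ-\theta_l)\le(2R+1+2RKB^2)\sum_l|\pi_l|.$$

By the Cauchy–Schwarz inequality, $\sum_l\pi_l^2\ge|L|u_i^2/O^*(1)$. Substituting into (13) proves (12). ∎

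We record two facts that both theorems use. Put $\varepsilon=B^{-10}$.

*The recursion.* Suppose that $v_i\in[0,H]$ and $v_{i+1}\le v_i-\eta v_i^2/H+2H\eta^2$ for $i\ge3$. We may assume $\eta\le\varepsilon^2/(64H^2)$. If $v_i\ge\varepsilon/2$, then $v_{i+1}\le v_i-\eta\varepsilon^2/(8H)$. If $v_i<\varepsilon/2$, then $v_{i+1}\le\varepsilon$. Therefore

$$v_i\le\max\{v_3,\varepsilon\}\ \text{ for all }i\ge3,\qquad v_i\le\varepsilon\ \text{ for }i\ge\eta^{-2}/2. \tag{14}$$

Within a round, $G$ changes by at most $\eta K^2|L|\le\varepsilon|L|$.

*The benchmark.* Suppose that $\mathbf p^\circ$ has no fillers, that all $p_l^\circ\ge1/B$, and that all $z_n(\mathbf p^\circ)\ge1/B$. Then

$$G^*\ge F(\mathbf p^\circ)-\varepsilon|L|. \tag{15}$$

To see this, take $\theta_l=\log(p_l^\circ/p^\circ_{Tx_l}(0))$, which lies in the box. Adding fillers raises each $A_n$ by at most $1/Q$. It therefore lowers each $\log x_l$ and $\log z_n$ by at most $B/Q$. All idle probabilities remain at least $1/(2B)$, so the terms $\Phi$ vanish. Since $\tilde V_l\ge V_l$ and $\tilde V_l'\le B$, each link loses at most $B^2/Q=\varepsilon$.

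*Proof of Theorem 2:* We have $\mathbb E\,b_i/|L|=O^*(\eta^3)\le\eta$. By Jensen's inequality and (12), the numbers $v_i=\mathbb E\,u_i$ satisfy the recursion above. For $t\ge\eta^{-7}=\eta^{-2}W$, we combine (14) with (15) at $\mathbf p^\circ=\mathbf p^*$ and obtain

$$F^*-\mathbb E\,G(\theta(t))\le3\varepsilon|L|\le B^{-9}|L|.$$

Admissibility gives $\xi_l\le x_l^*$ and $k_n^*\ge1/B$. Since $\Phi\le0$, inequality (4) yields

$$\sum_n\mathbb E\,D(p_n^*\,\|\,p_n(t))\le B^{-8}|L|.$$

Let $\delta_n$ be the total variation distance between $p_n^*$ and $p_n(t)$. There are at most $2|L|$ nodes, so the inequalities of Pinsker and Cauchy–Schwarz give $\sum_n\mathbb E\,\delta_n\le B^{-4}|L|$.

By (2), $|x_l(\mathbf p(t))-x_l^*|\le\sum_{n\in N[Rx_l]}\delta_n$. Each node occurs in at most $B^2$ of these sums, and $x_l^*\ge1/B$. This proves (11).

Finally, by Lemma 3, the measured throughput of a link differs from the average of $x_l(\mathbf p(t))$ over the window by at most $\eta+14B^2\eta^3\le B^{-2}$ in expectation. This adds at most $1/B$ to the relative error. ∎

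*Proof of Theorem 1:* The network is fixed, and $o(1)$ refers to $j\to\infty$. A subscript $j$ marks the quantities of stage $j$.

For large $j$, the parameter $B_j$ is feasible, $\xi_l\le x_l^*/2$ for all $l$, and $\eta_j$ is small enough for Lemmas 3–5. Also, $W_j$ exceeds all differences between switch-on times. So all nodes are in stage $j$ during a *common period* of at least $\eta_j^{-2}-1$ rounds, which we number from its start.

By Lemma 3, the probability that some count in a frame inside this period errs by more than $\eta_j$ is $O(|L|B_j^2\eta_j)$. These probabilities are summable. By the Borel–Cantelli lemma, almost surely no such error occurs for large $j$. We work on this event. Then $b_i=0$, and (14) holds for $v_i=u_i$ in every late common period.

By (4), $G_j^*\le F^*$. Applying (15) to $\mathbf p^\circ$ with $p_l^\circ=(1-\delta)p_l^*$, and then letting $\delta\to0$, shows that $G_j^*\to F^*$.

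At the end of the last full round of the common period, (14) therefore gives $G_j=F^*-o(1)$. By (4) and (7), this implies both

$$\mathbf p=\mathbf p^*+o(1)\qquad\text{and}\qquad \Phi_j(\log z_n)=o(1)\ \text{ for all }n.$$

Under Algorithm 1, the second relation forces $z_n\ge1/(3B_j)$ for large $j$. Indeed, a smaller $z_n$ would give $-\Phi_j(\log z_n)\ge\frac25M_j\log\frac65\ge1$.

From that moment until round $3$ of the next common period, each node makes a bounded number of updates, each of size $o(1)$, and its filler weight can only decrease. Thus $\mathbf p=\mathbf p^*+o(1)$ throughout this interval. Under Algorithm 1 we also retain $z_n\ge1/(4B_j)=1/(2B_{j+1})$.

At the start of round $3$, the terms $\Phi_{j+1}$ therefore vanish and no price is clipped. Hence $G_{j+1}=F(\mathbf p)=F^*-o(1)$, and $u_3=o(1)$. The first part of (14) keeps $G_{j+1}=F^*-o(1)$ through the last full round of that period, and (4) keeps $\mathbf p=\mathbf p^*+o(1)$. These intervals cover all large times, so $\mathbf p(t)\to\mathbf p^*$.

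In every frame inside a late common period, the throughput of a link is within $\eta_j$ of the average of $x_l(\mathbf p(t))$. Only a bounded number of frames per stage fall outside these periods. Moreover, $W_{j+1}=2^{5(j+1)^2}$ is negligible compared with the length $2^{7j^2}$ of stage $j$. The long-run throughput is therefore $x_l^*$. ∎

On a conflict graph, Algorithm 2 already uses only acknowledgments. The faster algorithm can do the same.

*Corollary 1:* On a conflict graph, Algorithm 1 can be run on acknowledgments alone, and its guarantees in Theorems 1 and 2 continue to hold.

*Proof:* Let $l$ be the link of node $n$. Let $\hat w_n$ be the number of pairs of consecutive successes in its frame, divided by $W$. Let $r_n$ be the stationary probability that its own chain is silent twice in a row, divided by the probability that it transmits twice in a row. Both $\theta_l$ and $r_n$ are known to the node and constant during its frame.

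The node uses $\hat q_n=e^{-\theta_l}\hat x_l$ and $\hat y_n=r_n\hat w_n$. By independence, these have the same stationary values as the sensed counts. Since $e^{-\theta_l}\le Q$ and $r_n\le(1+Q)^2$, their errors in an accurate update are $O^*(\eta)$. Lemma 4 and the arguments after it are unchanged. ∎

## IV. EXAMPLES

The examples below use logarithmic utilities. They show why the main ingredients of the protocols are needed.

### A. Correlations vs. Frequencies

A *frequency rule* computes the next persistence probabilities of a node from its own links and utilities, its current persistence probabilities, its idle probability, and the rates of its own links. The rule is the same in every network. These inputs describe the entire law of what a user in a conflict graph observes when all actions are independent across slots.

*Proposition 1:* Suppose that the optimum of every conflict graph is a fixed point of a frequency rule. Then, on two links that conflict with each other, the rule has fixed points whose rates are an arbitrarily small fraction of the optimal rates.

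*Proof:* By Lemma 1, a user with $d$ neighbors has optimal persistence probability $1/(d+1)$. Consider a tree whose root has $d$ neighbors, of degrees $d^2,d^2+1,\ldots,d^2+d-1$. At the optimum, these neighbors are all silent with probability

$$\prod_{i=0}^{d-1}\frac{d^2+i}{d^2+i+1}=\frac d{d+1}.$$

Now let two conflicting links both use probability $1/(d+1)$. Each has exactly the same inputs as the root of the tree, so neither moves. Their rates are $d/(d+1)^2$, whereas the optimal rates are $1/4$. ∎

The two-slot statistic separates these networks. When every link advertises price $1$, the ratio $y_n/q_n^2$ in (10) is $e^{(d+1)\kappa}$ at the root of the tree and $e^{2\kappa}$ in the two-link network.

### B. A Hidden Terminal That Only Transmits

*Proposition 2:* In the observation model of Section II, no protocol without sensing attains the optimal throughputs on every network. Neither does any protocol with sensing in which nodes without outgoing links always stay silent.

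*Proof:* Take the path $1-2-3-4$ with links $1\to2$ and $3\to4$. At the optimum, node $1$ always transmits and node $3$ transmits with probability $1/2$. The link $3\to4$ then has rate $1/2$. In the network consisting of nodes $3$ and $4$ alone, its optimal rate is $1$.

Without sensing, nodes $1$ and $2$ have no effect on what nodes $3$ and $4$ observe. The same is true with sensing if node $2$ never transmits. In either case the throughput of $3\to4$ has the same law in both networks, so it cannot be optimal in both. ∎

Thus Algorithm 2 needs some restriction on the network, and the fillers in Algorithm 1 cannot all be removed.

## V. CONCLUSION AND FUTURE WORK

Under symmetric interference and the curvature condition of [1], utility-optimal random access needs no messages, even with hidden terminals. One slot of memory in the access rule lets the channel deliver the sum of prices that each node requires. Idle/busy sensing suffices on every finite network. When every transmitter is also a receiver, a node's own acknowledgments and receptions suffice. Given a common admissible bound on the local parameters, the time to reach a given mean accuracy does not depend on the network size.

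Several questions remain. Our parameters were chosen to keep the proofs short, and the best possible exponents are unknown. We do not know whether a protocol without sensing can converge in time polynomial in the degree on all networks with two-way traffic, nor exactly which networks allow sensing to be dropped. Finally, identity (10) holds for any bounded prices, so it may also remove the messages from queue-based random access [18] and from joint congestion and contention control.

## APPENDIX

*Proof of Lemma 1:* Since $V_l'\ge\psi_l(1)>0$, we have $U_l(x)\to-\infty$ as $x\to0$. The function $F$ is therefore upper semicontinuous on a compact set. It has a maximizer $\mathbf p^*$, and all its rates are positive. Every node is an endpoint of a link, so $k_n^*>0$. Consider

$$S(\mathbf p)=\sum_l\lambda_l^*\log x_l(\mathbf p)=\sum_n\Big[\sum_{l\in L_{out}(n)}\lambda_l^*\log p_l+\Big(k_n^*-\sum_{l\in L_{out}(n)}\lambda_l^*\Big)\log p_n(0)\Big],$$

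where terms with coefficient zero are omitted.

The function $S$ is concave and has the same gradient as $F$ at $\mathbf p^*$. Hence $\mathbf p^*$ also maximizes $S$. The coefficients in the bracket for node $n$ are nonnegative and add up to $k_n^*$, so $p_n^*$ is proportional to them. This proves the formula for $p_l^*$. It also shows that, for every $\mathbf p$,

$$S(\mathbf p)-S(\mathbf p^*)=-\sum_nk_n^*\,D(p_n^*\,\|\,p_n).$$

Summing the tangent inequalities

$$\tilde V_l(\log x_l)\le V_l(\log x_l^*)+\lambda_l^*(\log x_l-\log x_l^*)$$

gives (4). The choice $\tilde V_l=V_l$ in (4) proves uniqueness. ∎

*Proof of Lemma 3:* Cut the window at the frame boundaries of the nodes in $N[m]$. These times are deterministic, and they give at most $B+1$ pieces. Within a piece, the transition matrices of these nodes are constant and are determined by the history before the piece. Given that history, their actions follow independent Markov chains.

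Discard the last slot of each piece as a starting slot for the event. This changes $\hat\phi-\bar\phi$ by at most $(B+1)/W\le\eta/2$. For each remaining slot $t$, let $e(t)$ be the indicator that the event occurs starting at $t$, minus its stationary probability. Then $|e(t)|\le1$, and $e(t)$ is determined by the history through slot $t+1$.

By Lemma 2, each chain is within $2^{-h}$ of stationarity in total variation after $h$ steps from any state. For $t$ and $t'\ge t+2$ in the same piece, conditioning on the history through slot $t+1$ therefore gives

$$|\mathbb E[e(t)e(t')]|\le B\,2^{-(t'-t-1)}.$$

The sum of $e(t)$ over a piece of length $w$ thus has second moment at most $(2B+3)w$. By the Cauchy–Schwarz inequality, the sum over the whole window has second moment at most $(B+1)(2B+3)W$. Chebyshev's inequality now yields

$$\Pr(|\hat\phi-\bar\phi|>\eta)\le\frac{4(B+1)(2B+3)}{\eta^2W}\le14B^2\eta^3,$$

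using $B\ge4$ and $W=\eta^{-5}$. ∎

## REFERENCES

[1] J.-W. Lee, M. Chiang, and A. R. Calderbank, "Utility-optimal random-access control," *IEEE Trans. Wireless Commun.*, vol. 6, no. 7, 2007.

[2] J.-W. Lee, A. Tang, J. Huang, M. Chiang, and A. R. Calderbank, "Reverse-engineering MAC: a non-cooperative game model," *IEEE J. Sel. Areas Commun.*, vol. 25, no. 6, 2007.

[3] K. Kar, S. Sarkar, and L. Tassiulas, "Achieving proportional fairness using local information in Aloha networks," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[4] A. H. Mohsenian-Rad, J. Huang, M. Chiang, and V. W. S. Wong, "Utility-optimal random access: reduced complexity, fast convergence, and robust performance," *IEEE Trans. Wireless Commun.*, vol. 8, no. 2, 2009.

[5] A. H. Mohsenian-Rad, J. Huang, M. Chiang, and V. W. S. Wong, "Utility-optimal random access without message passing," *IEEE Trans. Wireless Commun.*, vol. 8, no. 3, 2009.

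[6] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Networking*, vol. 18, no. 3, 2010.

[7] J. Liu, Y. Yi, A. Proutiere, M. Chiang, and H. V. Poor, "Convergence and tradeoff of utility-optimal CSMA," arXiv:0902.1996, 2009.

[8] L. Jiang and J. Walrand, "Approaching throughput-optimality in distributed CSMA scheduling algorithms with collisions," arXiv:1011.3594, 2010.

[9] P. Chaporkar and A. Proutiere, "Optimal distributed scheduling in wireless networks under the SINR interference model," arXiv:1305.0384, 2013.

[10] J. R. Marden, H. P. Young, and L. Y. Pao, "Achieving Pareto optimality through distributed learning," *SIAM J. Control Optim.*, vol. 52, no. 5, 2014.

[11] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[12] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

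[13] A. Cornejo and F. Kuhn, "Deploying wireless networks with beeps," in *Proc. DISC 2010*.

[14] E. Boursier and V. Perchet, "SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS 2019*.

[15] J. Park and M. van der Schaar, "Medium access control protocols with memory," *IEEE/ACM Trans. Networking*, vol. 18, no. 6, 2010.

[16] D. Shah, J. Shin, and P. Tetali, "Efficient distributed medium access," arXiv:1104.2380, 2011.

[17] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Networking*, vol. 8, no. 5, 2000.

[18] A. L. Stolyar, "Dynamic distributed scheduling in random access networks," *J. Appl. Probab.*, vol. 45, no. 2, 2008.
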